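\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\unu}{\underline\nu}
\newcommand{\bnu}{\overline\nu}
\renewcommand{\P}[1]{\operatorname{P}\left\{#1\right\}}
\newcommand{\subsubsect}[1]{\par\vspace{1ex}\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Short Proof of the Sample-Complexity Bound for\\
General Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattimore, Hutter and Sunehag showed that their algorithm MERL, given $N$
arbitrary environments one of which is true, makes $O(N\log^2N)$ mistakes with
high probability. We give a short proof of this theorem for the same algorithm.
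The proof recovers the stated constants and improves the bound to $O(N\log N)$.
We also show that a simplified algorithm makes $O(N)$ mistakes, with no
logarithmic factor except the one in the confidence.
\end{abstract}

\tableofcontents

\section{Introduction}

In general reinforcement learning an agent must learn to act in an unknown
environment whose responses can depend on everything that has happened so far.
Call a time-step a \emph{mistake} if the discounted value of the agent's policy
is then more than $\epsilon$ below the optimum. A sample-complexity bound limits
the number of mistakes with probability $1-\delta$. Lattimore, Hutter and Sunehag
\cite[Theorem 1]{LHS13} proved that if the environment lies in a known class of
size $N$, then their algorithm, Maximum Exploration Reinforcement Learning (MERL),
has sample-complexity
\[
\tilde O\left(\frac{N}{\epsilon^2(1-\gamma)^3}
\log^2\frac{N}{\delta\epsilon(1-\gamma)}\right),
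\]
where $\gamma$ is the discount factor. We prove their theorem in its explicit
form. The original proof has two difficult steps, and we replace both.

The first is to count exploration phases. Each phase tests two models that
disagree, and it is not known which of them is far from the truth. The original
proof classifies phases as effective for one model or the other, finds a model
with a large share of effective phases, and transfers this property to a time at
which that model is tested. We simply sum over all models. The errors of the two
models add up to their disagreement, so it does not matter which is wrong.

The second is to count mistakes made while exploiting, which occur because the
agent may explore in the near future. The original proof introduces failure
phases, decomposes the future according to the time and scale of the next
exploration, and makes a further concentration argument at each scale. We use one
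supermartingale, obtained from the one-step Bellman equation. It works for any
agent that switches between policies and involves no horizon, phases or scales.

The whole proof is in Section~\ref{sec:finite}. Section~\ref{sec:sharp} is a
supplement in which a simpler elimination rule gives the bound
$O(N\epsilon^{-2}(1-\gamma)^{-3}\log(2/\delta))$.

\subsubsect{Related work}
The closest work is \cite{LHS13}. From it we take the algorithm, the use of
Azuma's inequality at the test times, and the argument for Lemma~\ref{lem:close},
which corresponds to Lemma 5 there. Testing pairs of models that disagree appears
earlier in the $k$-meteorologists algorithm of Diuk, Li and Leffler \cite{DLL09}.
Later bounds for general environments concern other agents. Lattimore and Hutter
\cite{LH14} add exploration to a Bayesian agent, drawing on confidence bounds for
Bayesian prediction \cite{LHS13b}, and Sunehag and Hutter \cite{SH15} study
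optimistic agents.

Summing confidence widths by Cauchy--Schwarz is routine in regret analysis
\cite{JOA10}. Lemma~\ref{lem:switch} does the job of the explore-or-exploit
argument of Kearns and Singh \cite{KS02}. It is a discounted relative of the
standard supermartingale comparison between a sum of indicators and the sum of
their conditional means, used for example in \cite{DLB17}. We have not seen it in
the present form. The test in Section~\ref{sec:sharp} is a test martingale in the
sense of Ville \cite{Vil39}. The idea of betting against two forecasters, so that
their disagreement must discredit one of them, is known from game-theoretic
probability \cite{Vov09}.

\section{Notation}\label{sec:notation}

The setting is that of \cite{LHS13}, with values rescaled to lie in $[0,1]$.

\subsubsect{General}
Logarithms are natural unless a base is shown, and $x^+:=\max\{x,0\}$. The
textbook martingale inequalities that we use are stated in
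Appendix~\ref{app:tech}.

\subsubsect{Environments and policies}
Actions, observations and rewards come from finite sets, and rewards lie in
$[0,1]$. The history $h_t$ consists of the first $t$ action/observation/reward
triples and generates the $\sigma$-algebra $\F_t$. An environment assigns to every
history and action a distribution for the next observation and reward. A policy
maps histories to actions. For $\gamma\in(0,1)$, a policy $\rho$ and an
environment $\nu$, let
\[
v^\rho_\nu(h_t;d):=(1-\gamma)\,\E\Big[\sum_{k=1}^{d}\gamma^{k-1}r_{t+k}\Big],
\]
where the rewards are generated by running $\rho$ in $\nu$ from $h_t$. We omit
$d$ when it is infinite, so that
\begin{equation}\label{eq:trunc}
0\le v^\rho_\nu(h)-v^\rho_\nu(h;d)\le\gamma^d .
\end{equation}
For each $\nu$ fix a policy $\pi^*_\nu$ that is optimal at every history, and
write $v^*_\nu$ for its value. The true environment $\mu$ belongs to
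$\M=\{\nu_1,\dots,\nu_N\}$. Unless stated otherwise, probabilities refer to the
interaction of $\mu$ with the agent's policy $\pi$.

\subsubsect{Sample-complexity}
The unscaled value is $v/(1-\gamma)$. With $\eta:=\epsilon(1-\gamma)$, the number
of mistakes is therefore
\[
L^\epsilon_{\mu,\pi}:=
\big|\{t\ge0: v^*_\mu(h_t)-v^\pi_\mu(h_t)>\eta\}\big|.
\]
We fix $\delta\in(0,1)$ and assume that $\eta<1$ and $N\ge2$, since otherwise
the algorithms below make no mistakes.

\section{Finite Case}\label{sec:finite}

We first recall MERL. Its parameters are
\begin{gather*}
d:=\Big\lceil\frac1{1-\gamma}\log\frac8\eta\Big\rceil,\qquad
\K:=\Big\{0,1,\dots,\Big\lfloor\log_2\frac1\eta\Big\rfloor+2\Big\},\qquad
\eta_\kappa:=2^{\kappa-2}\eta,\\
\delta_1:=\frac{\delta}{32|\K|N^{3/2}},\qquad
\alpha:=\frac{4\sqrt N}{4\sqrt N-1},\qquad
\lambda(c):=\sqrt{2c\log\frac c{\delta_1}} .
\end{gather*}
Note that $\gamma^d\le\eta/8$, $d\ge2/(1-\gamma)$ and $\alpha\le5/4$.

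\subsubsect{Exploring and exploiting}
Let $\M_t$ be the set of models that remain at time $t$, and let
$\Pi_t:=\{\pi^*_\nu:\nu\in\M_t\}$. MERL decides whether to explore by computing
the \emph{gap}
\begin{equation}\label{eq:gap}
\Delta_t:=\max_{\bnu,\unu\in\M_t,\ \rho\in\Pi_t}
\big(v^\rho_{\bnu}(h_t;d)-v^\rho_{\unu}(h_t;d)\big).
\end{equation}
We write $D_t$ for the same maximum with untruncated values.

\subsubsect{The model class}
For each $(\nu,\kappa)\in\M\times\K$ the algorithm keeps a list of prediction
errors, initially empty. A list is tested when its length is a
\emph{checkpoint}, meaning one of the numbers $\lceil\alpha^j\rceil$ with
$j=0,1,2,\dots$

\begin{algorithm}[H]
\caption{MERL \cite{LHS13}}
\begin{algorithmic}[1]
\LOOP
\STATE Let $t$ be the current time and let $\bnu,\unu,\rho$ attain the maximum in
\eqref{eq:gap}
\IF{$\Delta_t>\eta/4$}
\STATE Let $\kappa\in\K$ satisfy $\eta_\kappa\le\Delta_t<2\eta_\kappa$
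\STATE Follow $\rho$ for $d$ steps and set
$R:=(1-\gamma)\sum_{k=1}^d\gamma^{k-1}r_{t+k}$
\STATE Append $v^\rho_{\bnu}(h_t;d)-R$ to list $(\bnu,\kappa)$ and
$R-v^\rho_{\unu}(h_t;d)$ to list $(\unu,\kappa)$
\STATE Remove each $\nu\in\{\bnu,\unu\}$ for which the length $c$ of list
$(\nu,\kappa)$ is a checkpoint and the sum of that list is at least $\lambda(c)$
\ELSE
\STATE Follow $\pi^*_\nu$ for one step, where $\nu$ is the first model in $\M_t$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule, and a fixed policy is followed if no model
remains. The listing in \cite{LHS13} differs slightly from the accompanying text
on the length of a phase, the definition of $\kappa$ and simultaneous removals. We
follow the text, as the analysis there does, and round $d$ up to an integer.

\subsubsect{Phases}
A \emph{decision time} is a time at which line 2 is executed. It either starts a
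\emph{$\kappa$-phase} of exploration with gap $\Delta_t$, which covers the times
$t,\dots,t+d-1$, or it is an \emph{exploiting step}. For every $t$, let $\pi_t$ be
the policy that is being followed at $h_t$ in line 5 or line 9.

\subsubsect{Analysis}
Define
\[
\ell:=\log\frac{2^9N}{\eta^2\delta_1},\qquad
B:=\frac{2^{14}N\ell}{\eta^2},\qquad
E_{\max}:=\frac{2^{16}N\ell^2}{\eta^2},\qquad
G_{\max}:=|\K|E_{\max}.
\]
The last two are the constants of \cite{LHS13}, whose main theorem is the second
assertion below.

\begin{theorem}\label{thm:main}
For every $\mu\in\M$, the policy $\pi$ of Algorithm 1 satisfies
$\P{L^\epsilon_{\mu,\pi}>30dB}\le\delta$. In particular,
\[
\P{L^\epsilon_{\mu,\pi}\ge d\,(G_{\max}+E_{\max})}\le\delta .
\]
\end{theorem}

The second assertion follows from the first because $\ell>9$, and so
$E_{\max}=4\ell B>30B$. This leaves $G_{\max}\ge E_{\max}$ to spare, so it also
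holds with $d$ unrounded in the bound. We deduce the first assertion from three
lemmas.

\begin{lemma}\label{lem:explore}
With probability at least $1-\delta/4$, the model $\mu$ is never removed and, for
every $\kappa\in\K$, the number of $\kappa$-phases is at most $4^{-\kappa}B$.
\end{lemma}

\begin{lemma}\label{lem:close}
If $t$ is a decision time and $\mu\in\M_t$, then
$v^*_\mu(h_t)-v^{\pi_t}_\mu(h_t)\le2D_t\le2\Delta_t+\eta/4$.
\end{lemma}

The third lemma compares the loss $W_t$ that an agent expects from its future
changes of policy with the costs $C_t$ of the changes that it actually makes.

\begin{lemma}\label{lem:switch}
Let $\pi$ be any policy. For each $t\ge0$ let $\pi_t$ be a policy, chosen as a
function of $h_t$, with $\pi_t(h_t)=\pi(h_t)$. Put
\[
W_t:=\big(v^{\pi_t}_\mu(h_t)-v^\pi_\mu(h_t)\big)^+,\qquad
C_t:=\big(v^{\pi_{t-1}}_\mu(h_t)-v^{\pi_t}_\mu(h_t)\big)^+ .
\]
Then with probability at least $1-\delta/2$,
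\[
\sum_{t\ge0}W_t\le\frac2{1-\gamma}\Big(\sum_{t\ge1}C_t+\log\frac4\delta\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The events of Lemmas \ref{lem:explore} and \ref{lem:switch} hold together with
probability at least $1-\delta$. Suppose that they do. Then there are at most
$4B/3$ phases, and their gaps sum to at most
$\sum_\kappa2\eta_\kappa4^{-\kappa}B\le\eta B$.

We have $\pi_t=\pi_{t-1}$, and hence $C_t=0$, unless $t$ starts a phase or is an
exploiting step immediately after a phase. Let $\Delta>\eta/4$ be the gap of that
phase. In both cases $\Delta_t\le\Delta$, so Lemma~\ref{lem:close} gives
$C_t\le v^*_\mu(h_t)-v^{\pi_t}_\mu(h_t)\le3\Delta$. Thus $\sum_tC_t\le6\eta B$.
Since $\log(4/\delta)\le\eta B$ and $2/(1-\gamma)\le d$, we obtain
\[
\sum_tW_t\le7d\eta B .
\]
At an exploiting step, Lemma~\ref{lem:close} gives
$v^*_\mu(h_t)-v^\pi_\mu(h_t)\le3\eta/4+W_t$. A mistake there requires
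$W_t>\eta/4$, which happens at most $28dB$ times. The phases cover at most
$4dB/3$ further time-steps.
\end{proof}

It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{lem:explore}]
Let $X_i(\nu,\kappa)$ be the $i$th entry of list $(\nu,\kappa)$. Its \emph{bias}
$b_i(\nu,\kappa)$ is its conditional mean given the history at the start of the
phase that produces it. Set both to zero if the entry is never produced. The two
entries produced by a phase starting at time $t$ have biases
\begin{equation}\label{eq:bias}
v^\rho_{\bnu}(h_t;d)-v^\rho_\mu(h_t;d)
\qquad\text{and}\qquad
v^\rho_\mu(h_t;d)-v^\rho_{\unu}(h_t;d).
\end{equation}
Phases do not overlap, so in each list the $X_i-b_i$ are martingale differences
with values in $[-1,1]$. By Azuma's inequality and a union bound, the event
\begin{equation}\label{eq:good}
\Big|\sum_{i=1}^c\big(X_i(\nu,\kappa)-b_i(\nu,\kappa)\big)\Big|<\lambda(c)
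\quad\text{for all $\nu$, $\kappa$ and checkpoints $c$}
\end{equation}
fails with probability at most
$N|\K|\sum_{j\ge0}2\delta_1\alpha^{-j}=8N^{3/2}|\K|\delta_1=\delta/4$.
Assume \eqref{eq:good}. The entries of $\mu$ have zero bias, so $\mu$ is never
removed. By the maximality in \eqref{eq:gap}, the two biases in \eqref{eq:bias}
are then non-negative. Their sum is $\Delta_t$.

Fix $\kappa$, suppose that at least $n\ge1$ of the phases are $\kappa$-phases,
and consider the first $n$ of them. They produce $2n$ entries, of which
$e_\nu\le n$ belong to $\nu$. Let $c_\nu$ be the largest checkpoint strictly below
$e_\nu$, or $0$ if $e_\nu\le1$. Call the first $c_\nu$ entries of list
$(\nu,\kappa)$ \emph{tested}. We estimate the total bias of the tested entries
from both sides.

If $c_\nu>0$, then $\nu$ passed its test at $c_\nu$, because it was used again
afterwards. By \eqref{eq:good} its tested entries have total bias at most
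$2\lambda(c_\nu)$. On the other hand, the spacing of the checkpoints gives
$e_\nu\le\alpha c_\nu+1$, so at most $\sum_\nu(c_\nu/4+1)\le n/2+N$ entries are
untested. Hence at least $n/2-N$ phases have both entries tested, and each of
these contributes bias at least $\eta_\kappa$. Therefore
\[
\Big(\frac n2-N\Big)\eta_\kappa
\le\sum_\nu2\sqrt{2c_\nu\log\frac n{\delta_1}}
\le4\sqrt{Nn\log\frac n{\delta_1}},
\]
where the last step is Cauchy--Schwarz with $\sum_\nu c_\nu\le2n$.

Put $a:=2^8N/\eta_\kappa^2=4^{-\kappa}2^{12}N/\eta^2$. If $n\ge4N$, the display
gives $n\le a\log(n/\delta_1)$. If $n<4N$, the same inequality holds because
$\eta_\kappa\le1$. Using $\log x\le\sqrt x$ in it shows that
$n/\delta_1\le(a/\delta_1)^2$, and so
$n\le2a\log(a/\delta_1)\le4a\ell=4^{-\kappa}B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
We have $\pi_t=\pi^*_\nu$ for some $\nu\in\M_t$. Both $\pi_t$ and $\pi^*_\mu$ lie
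in $\Pi_t$, so at the history $h_t$,
\[
v^*_\mu\le v^{\pi^*_\mu}_\nu+D_t\le v^{\pi_t}_\nu+D_t\le v^{\pi_t}_\mu+2D_t .
\]
Finally, $D_t\le\Delta_t+\eta/8$ by \eqref{eq:trunc}.
\end{proof}

The idea of the last proof is that, until the policy changes, $W_t$ grows in
expectation by a factor of at least $1/\gamma$ per step. Since it cannot exceed
$1$, this growth has to be paid for by the costs $C_t$.

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Fix $t$ and let $U:=(v^{\pi_t}_\mu(h_{t+1})-v^\pi_\mu(h_{t+1}))^+\in[0,1]$.
The policies $\pi_t$ and $\pi$ take the same action at $h_t$, so the immediate
rewards in their Bellman equations cancel and $W_t\le\gamma\E[U|\F_t]$. Also
$U\le W_{t+1}+C_{t+1}$ and $2-U\ge1$, which gives
$2-W_{t+1}\le2-U+C_{t+1}\le(2-U)e^{C_{t+1}}$. Therefore
\begin{align*}
\E\big[(2-W_{t+1})e^{-C_{t+1}}\,\big|\,\F_t\big]
\le2-\frac{W_t}\gamma
&\stackrel{(a)}\le2-W_t-(1-\gamma)W_t\\
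&\stackrel{(b)}\le(2-W_t)\,e^{-(1-\gamma)W_t/2},
\end{align*}
where (a) uses $1/\gamma\ge2-\gamma$, and (b) uses $e^{-x}\ge1-x$ and
$2-W_t\le2$. This says that
\[
M_t:=(2-W_t)\exp\Big(\frac{1-\gamma}2\sum_{s=0}^{t-1}W_s-\sum_{s=1}^tC_s\Big)
\]
is a non-negative supermartingale, and $M_0\le2$. By Ville's inequality, with
probability at least $1-\delta/2$ we have $M_t<4/\delta$ for all $t$. Now use
$2-W_t\ge1$, take logarithms and let $t\to\infty$.
\end{proof}

\section{A Sharper Bound}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} is complete. If the algorithm may be changed,
then the scales and checkpoints can be dropped as well, and the bound on the number
of phases becomes deterministic. Let $m:=\lceil2/(1-\gamma)\rceil$ and
$\beta:=\gamma^m\le1/4$. We modify Algorithm 1 as follows.
\begin{enumerate}
\item Use the untruncated gap $D_t$ and its maximisers in place of $\Delta_t$ and
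its maximisers. A phase lasts $m$ steps, and $R$ is the rescaled return over those
steps.
\item After a phase that leads from history $h$ to history $h'$, compute
\[
X(\bnu):=v^\rho_{\bnu}(h)-R-\beta v^\rho_{\bnu}(h'),\qquad
X(\unu):=R+\beta v^\rho_{\unu}(h')-v^\rho_{\unu}(h).
\]
\item Replace the lists by one score $S(\nu)$ per model, initially zero. After a
phase with gap $g$, add $2gX(\nu)-g^2/2$ to $S(\nu)$ for both
$\nu\in\{\bnu,\unu\}$. Remove $\nu$ once $S(\nu)\ge\log(2/\delta)$.
\end{enumerate}

\begin{theorem}\label{thm:sharp}
For every $\mu\in\M$, the policy $\pi$ of the modified algorithm satisfies
\[
\P{L^\epsilon_{\mu,\pi}>
\frac{232N}{\epsilon^2(1-\gamma)^3}\log\frac{15}\delta}\le\delta .
\]
\end{theorem}

\begin{proof}
Consider a phase that involves $\mu$. Given $h$, the variable $X(\mu)$ has mean
zero by the Bellman equation, and it lies in an interval of length one because
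$R+\beta v^\rho_\mu(h')\in[0,1]$. By Hoeffding's lemma, $e^{S(\mu)}$ is a
supermartingale when indexed by phases (and held constant after the last one). By
Ville's inequality, $\mu$ is removed with probability at most $\delta/2$.

Let $g_1,\dots,g_n$ be the gaps of the first $n$ phases, and let $g'_k\le1$ be
the value of $v^\rho_{\bnu}(h')-v^\rho_{\unu}(h')$ in phase $k$. The return
cancels in $X(\bnu)+X(\unu)=g_k-\beta g'_k$, so phase $k$ adds exactly
$g_k^2-2\beta g_kg'_k$ to the sum of all $N$ scores.

Suppose that $k<n$ and that phase $k$ removes no model. Then $g'_k$ is at most
the gap at $h'$, which is either $g_{k+1}$ or at most $\eta/4<g_{k+1}$. Hence
$2g_kg'_k\le g_k^2+g_{k+1}^2$. There are at most $N$ other values of $k$, and for
these $2g_kg'_k\le2$. A score increases by at most $3/2$ in a phase and does not
change after removal. Therefore
\[
\frac12\sum_{k=1}^ng_k^2-\frac N2\le\sum_{\nu\in\M}S(\nu)
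\le N\Big(\log\frac2\delta+\frac32\Big).
\]
It follows that $\sum_kg_k^2\le Q:=2N\log(15/\delta)$ on every run. Since each gap
exceeds $\eta/4$, there are at most $16Q/\eta^2$ phases, and their gaps sum to at
most $4Q/\eta$.

We finish as for Theorem~\ref{thm:main}. With probability at least $1-\delta$,
the model $\mu$ is never removed and the event of Lemma~\ref{lem:switch} holds.
The first inequality of Lemma~\ref{lem:close} applies unchanged and gives
$\sum_tC_t\le4\sum_kg_k\le16Q/\eta$. As $\log(4/\delta)\le Q/\eta$, we get
$\sum_tW_t\le34Q/(\eta(1-\gamma))$. A mistake at an exploiting step now requires
$W_t>\eta/2$, and $m\le3/(1-\gamma)$. Hence
$L^\epsilon_{\mu,\pi}\le(68+48)Q/(\eta^2(1-\gamma))$, which is the stated bound.
\end{proof}

Theorem~\ref{thm:sharp} has the order of the lower bound given in
\cite[Section 6]{LHS13}, which we do not reprove. There is no $\log N$ because
only the true model needs protection from its test. We recall that lower bounds
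containing $\log(N/\delta)$ are stated in \cite{DLL09,LH14}, but we have not
rechecked their exact hypotheses. In the setting of Section~\ref{sec:notation},
Theorem~\ref{thm:sharp} excludes such a bound for fixed $\delta$ and large $N$.
The natural argument for one, that $N$ successive tests must each have error
probability $\delta/N$, overlooks that a test may have different error
probabilities in its two directions.

\section{Conclusions}

\subsubsect{Summary}
The sample-complexity bound for MERL rests on two facts. The biases of the two
models tested in a phase sum to its gap, which limits exploration. The losses that
an agent expects from switching policies are controlled by the switching costs
that it incurs, which limits the remaining mistakes. The resulting bound is
smaller than the original by a factor of order $|\K|\ell$.

\subsubsect{Running time}
Our results concern the number of mistakes only. Both algorithms need optimal
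policies and values for the models in the class, and the modified algorithm uses
untruncated values.

\subsubsect{Future work}
Lemma~\ref{lem:switch} assumes nothing about the model class or the learning
rule. It may also shorten sample-complexity proofs for finite Markov decision
processes, where arguments about the probability of exploring within the horizon
are common.

\begin{thebibliography}{99}\small

\bibitem{Azu67} K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{DLB17} C.~Dann, T.~Lattimore and E.~Brunskill. Unifying PAC and regret:
uniform PAC bounds for episodic reinforcement learning. In \emph{Advances in
Neural Information Processing Systems}, 2017. arXiv:1703.07710.

\bibitem{DLL09} C.~Diuk, L.~Li and B.~R.~Leffler. The adaptive
$k$-meteorologists problem and its application to structure learning and feature
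selection in reinforcement learning. In \emph{International Conference on Machine
Learning}, pages 249--256, 2009.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58:13--30,
1963.

\bibitem{JOA10} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for
reinforcement learning. \emph{Journal of Machine Learning Research},
11:1563--1600, 2010.

\bibitem{KS02} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in
polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem{LH14} T.~Lattimore and M.~Hutter. Bayesian reinforcement learning with
exploration. In \emph{Algorithmic Learning Theory}, pages 170--184, 2014.

\bibitem{LHS13} T.~Lattimore, M.~Hutter and P.~Sunehag. The sample-complexity of
general reinforcement learning. In \emph{International Conference on Machine
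Learning}, PMLR 28(3):28--36, 2013. Numbering refers to arXiv:1308.4828.

\bibitem{LHS13b} T.~Lattimore, M.~Hutter and P.~Sunehag. Concentration and
confidence for discrete Bayesian sequence predictors. arXiv:1307.0127, 2013.

\bibitem{SH15} P.~Sunehag and M.~Hutter. Rationality, optimism and guarantees in
general reinforcement learning. \emph{Journal of Machine Learning Research},
16:1345--1390, 2015.

\bibitem{Vil39} J.~Ville. \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem{Vov09} V.~Vovk. Merging of opinions in game-theoretic probability.
\emph{Annals of the Institute of Statistical Mathematics}, 61:969--993, 2009.

\end{thebibliography}

\appendix

\section{Technical Results}\label{app:tech}

We use the following standard inequalities. The third is needed only in
Section~\ref{sec:sharp}.

\subsubsect{Azuma's inequality \cite{Azu67}}
If $Y_1,\dots,Y_c$ are martingale differences with $|Y_i|\le1$, then
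$\P{|Y_1+\dots+Y_c|\ge x}\le2e^{-x^2/(2c)}$ for all $x>0$.

\subsubsect{Ville's inequality \cite{Vil39}}
If $(M_t)_{t\ge0}$ is a non-negative supermartingale, then
$\P{\exists t:M_t\ge x}\le\E[M_0]/x$ for all $x>0$.

\subsubsect{Hoeffding's lemma \cite{Hoe63}}
If $X$ has mean zero and lies in an interval of length one, then
$\E e^{sX}\le e^{s^2/8}$ for all real $s$.

\section{Table of Notation}

\begin{tabular}{p{2cm}p{9.2cm}}
$v$, $\eta$ & value and accuracy, both multiplied by $1-\gamma$\\
$\M_t$, $\Pi_t$ & remaining models and their optimal policies\\
$\pi$, $\pi_t$ & the agent's overall policy and the policy it follows at time $t$\\
$\Delta_t$, $D_t$ & truncated and untruncated gap\\
$d$, $m$ & phase lengths in Sections \ref{sec:finite} and \ref{sec:sharp}\\
$X_i$, $b_i$ & an entry of a list and its conditional mean\\
$W_t$ & loss expected at time $t$ from future changes of policy\\
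$C_t$ & cost of the change of policy at time $t$
\end{tabular}

\end{document}
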